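\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{tcolorbox}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\tcbset{colback=red!10!white,colframe=red!80!black}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cn}[1]{\|#1\|_{1,\infty}}

\title{Why is the Rank Collapse of N-simplicial Attention Cubic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
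Dussolle and Li\`o bound the residual of the output of an unmasked N-simplicial attention layer by the cube of the residual of its input. We give a one-page proof. An exact identity compares two softmax averages through a query difference, a key difference and a value difference, and each of the three contributes one power of the residual. The proof does not expand the logits, needs no smallness assumption, and gives a constant quadratic in $N$ in place of an exponential one. The attention-dependent factor $\gamma$ of the theorem becomes explicit, and is at most $1/8$ under the assumptions of the original proof.
\end{abstract}

\section{Introduction}

Without skip connections, attention tends to make all tokens alike. \citet{dong} quantified this rank collapse by a cubic inequality for one layer. \citet{dl} extended the inequality to N-simplicial attention, in which a query attends to $N$-tuples of tokens. Their proof expands the logits over the subsets of $\{0,\dots,N\}$, factorizes the softmax of the linear part, controls the remainder by a perturbation lemma of Dong et al.\ that requires it to be small, and then expands the values over subsets as well. The other related arguments we know concern $N=1$ and are also perturbative. \citet{as25} adapt the method of Dong et al.\ to the entrywise maximum norm, \citet{lapenna} linearize Sinkhorn attention at small logits, and \citet[App.~B.3]{konda} finds the leading cubic term by Taylor expansion.

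We replace the expansions by a symmetrization. As in the Kronecker formulation of \citet{as23}, we view the layer as ordinary attention over $n^N$ keys. We then compare each output with the output for the query at the center of the tokens, which for $N=1$ is the comparison made by Dong et al. Our identity for this comparison is a finite-difference form of Korkine's classical formula $\mathrm{Cov}(f,g)=\frac12\mathbb{E}[(f-f')(g-g')]$, where $(f',g')$ is an independent copy of $(f,g)$. It involves a hyperbolic tangent, as does the total variation bound of \citet{cf}. We prove it in three lines and claim no priority for the identity itself.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textbf{A short proof of the cubic bound:} we derive the unmasked over-smoothing theorem of \citet{dl} from one identity and one telescoping sum, for all inputs and with a smaller constant. \S\ref{sec:main}
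\item \textbf{The role of $\gamma$:} we compare our $\gamma$ with the one in the original proof. Every value admitted there is valid when $N\ge2$. When $N=1$, a counterexample shows that very small values must be excluded. \S\ref{sec:gamma}
\end{itemize}

\section{Methods}

\subsection{Preliminary}

For a matrix $M$, let $\|M\|_1$ be its largest absolute column sum, $\|M\|_\infty=\|M^\top\|_1$ its largest absolute row sum, and $|M|_{\max}$ its largest absolute entry. Put $\cn{M}=\sqrt{\|M\|_1\|M\|_\infty}$. Feature vectors are rows and are measured as $1\times d$ matrices, so that
\[
\|w\|_1=\max_a|w_a|,\qquad \|w\|_\infty=\sum_a|w_a|.
\]
For $s\in\{1,\infty\}$, the norm $\|\cdot\|_s$ is submultiplicative, and no row or entry of $M$ has norm larger than $\|M\|_s$. The quantity $\cn{\cdot}$ does not satisfy the triangle inequality, so we estimate its two factors separately.

The input $X\in\mathbb{R}^{n\times d}$ has rows $x_1,\dots,x_n$, and $\one$ is the all-ones column. The residual is
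\[
R=\res(X)=X-\one x,\qquad\text{where $x$ minimizes } u\mapsto\cn{X-\one u}.
\]
Its rows are $r_i=x_i-x$.

\subsection{N-simplicial attention}

The layer has $d\times d$ weights $W_K^{(0)},\dots,W_K^{(N)}$ and $W_V^{(1)},\dots,W_V^{(N)}$. With $\odot$ the entrywise product, each tuple $k=(k_1,\dots,k_N)\in\{1,\dots,n\}^N$ has a key and a value,
\[
z_k=\bigodot_{m=1}^N x_{k_m}W_K^{(m)},\qquad v_k=\bigodot_{m=1}^N x_{k_m}W_V^{(m)}.
\]
Without mask or skip connection, the logits, the attention entries and the output rows are
\[
\Lg_{ik}=\frac{x_iW_K^{(0)}z_k^\top}{\sqrt d},\qquad
\A_{ik}=\frac{e^{\Lg_{ik}}}{\sum_l e^{\Lg_{il}}},\qquad
X'_i=\sum_k\A_{ik}v_k .
\]
The letters $k,l$ always denote tuples. We set
\[
K=\max_{0\le m\le N}\cn{W_K^{(m)}},\qquad
V=\max_{1\le m\le N}\cn{W_V^{(m)}},\qquad
\Gamma=\sum_k\max_i\A_{ik}.
\]
The number $\Gamma$ lies in $[1,n]$ and equals $1$ when all queries attend alike. In information theory, $\log\Gamma$ is the maximal leakage of the channel $\A$ \citep{iwk}.

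\section{Theoretical analysis}

\subsection{Over-smoothing without mask}\label{sec:main}

The theorem of \citet[\S3.2]{dl} states that, with a factor $\gamma$ depending on the attention entries,
\begin{equation}\label{eq:DL}
\cn{\res(X')}\le\frac{4\gamma}{\sqrt d}\,\beta'\,\cn{X}^{2(N-1)}\,\cn{\res(X)}^3,
\qquad \beta'=(2K)^{N+1}(2V)^N .
\end{equation}

\noindent\textbf{Where do the three powers come from?} Two outputs can differ only if the queries differ, the keys differ and the values differ. Each of these differences is controlled by the residual, and Lemma~\ref{lem:tanh} shows that their effects multiply.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
For every $N\ge1$, every input and all weights,
\[
\cn{\res(X')}\le\frac{2N^2\sqrt\Gamma}{\sqrt d}\,K^{N+1}V^N\,\cn{X}^{2(N-1)}\,\cn{\res(X)}^3 .
\]
In particular, \eqref{eq:DL} holds with $\gamma=\sqrt\Gamma/16$.
\end{theorem}
\end{tcolorbox}
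\noindent The whole proof is in Appendix~\ref{app:main}. Induction on the depth gives the doubly exponential rate.

\begin{corollary}
Stack $L$ such layers, and let $C$ bound $2N^2\sqrt{\Gamma/d}\,K^{N+1}V^N\cn{X^{(t)}}^{2(N-1)}$ at each of them. Then
\[
\cn{\res(X^{(L)})}\le C^{(3^L-1)/2}\,\cn{\res(X^{(0)})}^{3^L}.
\]
\end{corollary}

\subsection{The factor \texorpdfstring{$\gamma$}{gamma}}\label{sec:gamma}

The original statement does not specify $\gamma$, but its proof makes two assumptions. Substituting $x_j=x+r_j$ in the logits gives $\Lg_{ik}=\mu_i+\lambda_k+\E_{ik}$. Here $\E$ collects the terms of degree at least two in $R$, $\lambda_k$ collects the terms of degree one that involve one of $r_{k_1},\dots,r_{k_N}$, and $\mu_i$ does not depend on $k$. Put $\delta_i=\max_{k,l}|\E_{ik}-\E_{il}|$.

\medskip\noindent\textbf{Assumptions of the original proof.} With $\gamma\ge0$,
\[
\text{(H1)}\ \ \max_i\delta_i\le1.256,\qquad\qquad
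\text{(H2)}\ \ \Big(\max_i\delta_i\Big)\sum_i\delta_i\le\gamma^2\Big(\max_{k,l}\sum_i|\E_{ik}-\E_{il}|\Big)^2 .
\]
Our $\E$ includes the factor $1/\sqrt d$, which can only weaken (H1).

Since $\A_{ik}\le e^{\delta_i}\softmax(\lambda)_k$, assumption (H1) gives $\Gamma\le e^{1.256}<4$. Theorem~\ref{thm:main} therefore makes $\gamma$ an absolute constant, with no use of (H2).

\begin{corollary}\label{cor:const}
Under \textup{(H1)}, inequality \eqref{eq:DL} holds for every $\gamma\ge1/8$.
\end{corollary}

For large $n$, (H2) can admit values below $1/8$. The next statement settles this range too.

\begin{proposition}\label{prop:small}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item[(i)] If $N=1$, then \eqref{eq:DL} can fail when $\gamma<1/256$, so Corollary~\ref{cor:const} needs an absolute lower bound on $\gamma$. The inequality does hold for every admitted $\gamma$ if $\beta'$ is replaced by $\|W_K^{(0)}W_K^{(1)\top}\|_1V$, the weight factor of \citet{dong}.
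\item[(ii)] If $N\ge2$, then \eqref{eq:DL} holds for every admitted $\gamma$.
\end{enumerate}
\end{proposition}
\noindent This is proved in Appendix~\ref{app:small}. The theorem and its corollaries do not depend on it.

\section{Conclusion}

The cubic rate of unmasked N-simplicial attention comes from a product of three differences. The simplicial order enters only through the telescoping of a product of $N$ factors, once for the keys and once for the values, which explains the constant $N^2$. A smallness assumption is needed only if one wants to replace the explicit factor $\Gamma$ by a constant. We have treated one head, and have not revisited the masked and Lipschitz results of \citet{dl}.

\newpage
\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}: the cubic bound}\label{app:main}

Write $\rho=\cn{R}$ and $\xi=\cn{X}$.

\begin{tcolorbox}
\textbf{Theorem~\ref{thm:main}.} \emph{We have $\cn{\res(X')}\le2N^2\sqrt{\Gamma/d}\,K^{N+1}V^N\xi^{2(N-1)}\rho^3$. In particular, \eqref{eq:DL} holds with $\gamma=\sqrt\Gamma/16$.}
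\end{tcolorbox}

\noindent\textbf{Proof.} For $w=z$ or $w=v$, put $D_s(w)=\max_{k,l}\|w_k-w_l\|_s$ and $D(w)=\sqrt{D_1(w)D_\infty(w)}$.

Let $p_k\propto\exp(xW_K^{(0)}z_k^\top/\sqrt d)$ be the attention distribution of the query $x$, and let $Y=X'-\one\sum_kp_kv_k$. By minimality, $\cn{\res(X')}\le\cn{Y}$. For fixed $i$ we have $\A_{ik}\propto p_ke^{h_k}$ with $h_k=r_iW_K^{(0)}z_k^\top/\sqrt d$. Lemma~\ref{lem:tanh} and $|\tanh t|\le|t|$ give
\begin{equation}\label{eq:entry}
\boxed{\;|Y_{ib}|\le\frac1{2\sqrt d}\sum_{k,l}\A_{ik}\,p_l\,
\Big|\big[RW_K^{(0)}(z_k-z_l)^\top(v_k-v_l)\big]_{ib}\Big|\;}
\end{equation}
Sum over $b$, using $\sum_{k,l}\A_{ik}p_l=1$. Separately, sum over $i$, using $\sum_{k,l}(\max_i\A_{ik})p_l=\Gamma$. By submultiplicativity,
\begin{equation}\label{eq:two}
\|Y\|_\infty\le\frac{1}{2\sqrt d}\|RW_K^{(0)}\|_\infty D_1(z)D_\infty(v),\qquad
\|Y\|_1\le\frac{\Gamma}{2\sqrt d}\|RW_K^{(0)}\|_1D_\infty(z)D_1(v).
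\end{equation}
Taking the geometric mean,
\begin{equation}\label{eq:mean}
\cn{Y}\le\frac{\sqrt\Gamma}{2\sqrt d}\,K\rho\,D(z)\,D(v).
\end{equation}
Lemma~\ref{lem:tel} gives $D(z)\le2NK^N\xi^{N-1}\rho$ and $D(v)\le2NV^N\xi^{N-1}\rho$, which proves the first claim. The second follows because $N\le2^{N-1}$ implies $4\beta'\ge32N^2K^{N+1}V^N$. \qed

\begin{lemma}\label{lem:tanh}
If $p,q$ are probability vectors with $q_k\propto p_ke^{h_k}$, then for any vectors $v_k$,
\[
\sum_k(q_k-p_k)v_k=\sum_{k,l}q_kp_l\,\tanh\!\Big(\frac{h_k-h_l}2\Big)\,(v_k-v_l).
\]
\end{lemma}
\noindent\textbf{Proof.} The left side equals $\sum_{k,l}q_kp_l(v_k-v_l)$. Group $(k,l)$ with $(l,k)$. The coefficient of $v_k-v_l$ is then $q_kp_l-q_lp_k$ on the left and $(q_kp_l+q_lp_k)\tanh\frac{h_k-h_l}2$ on the right. These agree because $\tanh\frac{h_k-h_l}2=\frac{e^{h_k}-e^{h_l}}{e^{h_k}+e^{h_l}}$. \qed

\begin{lemma}\label{lem:tel}
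If $w_k=\bigodot_{m=1}^Nx_{k_m}W_m$ and $s\in\{1,\infty\}$, then
$D_s(w)\le2N\|R\|_s\|X\|_s^{N-1}\prod_m\|W_m\|_s$.
\end{lemma}
\noindent\textbf{Proof.} Change $k$ into $l$ one index at a time. Since $x_{k_m}-x_{l_m}=r_{k_m}-r_{l_m}$,
\begin{equation}\label{eq:tel}
|w_{kb}-w_{lb}|\le\sum_{m=1}^N\big(|(RW_m)_{k_mb}|+|(RW_m)_{l_mb}|\big)\prod_{j\ne m}|XW_j|_{\max}.
\end{equation}
Each row of $RW_m$ has norm at most $\|R\|_s\|W_m\|_s$, and $|XW_j|_{\max}\le\|X\|_s\|W_j\|_s$. \qed

\newpage
\section{Complementary remarks: very small \texorpdfstring{$\gamma$}{gamma}}\label{app:small}

We prove Proposition~\ref{prop:small}, keeping the notation of Appendix~\ref{app:main}.

\subsection{Ordinary attention}

\textbf{The valid bound.} For $N=1$ we have $\E=RW_K^{(0)}W_K^{(1)\top}R^\top/\sqrt d$ and $h_k-h_l=\E_{ik}-\E_{il}$. Lemma~\ref{lem:tanh} gives $\|Y\|_\infty\le\frac12D_\infty(v)\max_i\delta_i$ and $\|Y\|_1\le\frac12D_1(v)\sum_i\delta_i$. So (H2) alone yields
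\[
\cn{Y}\le\gamma\,\|\E\|_1D(v)\le\frac{2\gamma}{\sqrt d}\,\|W_K^{(0)}W_K^{(1)\top}\|_1\,V\rho^3 .
\]

\noindent\textbf{The counterexample.} Let $d\ge3$, let $e_1,\dots,e_d$ be the coordinate rows, and take the $n=2d$ tokens $te_2\pm\varepsilon e_a$. For $u=te_2+w$ we have $\|X-\one u\|_\infty=\varepsilon+\sum_a|w_a|$ and $\|X-\one u\|_1\ge2\varepsilon$, with equality at $w=0$. Hence $x=te_2$ and $\rho=\sqrt2\,\varepsilon$.

Let $W_K^{(0)}$ have ones in its first column and zeros elsewhere, and let $W_K^{(1)}=\sqrt d\,e_1^\top e_1$ and $W_V^{(1)}=e_1^\top e_1$. Then $K=\sqrt d$ and $V=1$, so the right side of \eqref{eq:DL} is $64\gamma\sqrt n\,\varepsilon^3$. With $\pm$ the sign of token $i$,
\[
\Lg_{ik}=(t\pm\varepsilon)R_{k1},\qquad \E_{ik}=\pm\varepsilon R_{k1},\qquad \delta_i=2\varepsilon^2 .
\]
Thus (H1) holds for small $\varepsilon$, and (H2) holds for every $\gamma\ge n^{-1/2}$.

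The first column of $X'$ takes the two values $\varepsilon\varphi(t\varepsilon\pm\varepsilon^2)$, each $n/2$ times, where
\[
\varphi(y)=\frac{\sinh y}{d-1+\cosh y},\qquad
\varphi'(y)=\frac{1+(d-1)\cosh y}{(d-1+\cosh y)^2}.
\]
Choose $t=y_0/\varepsilon$ with $\cosh y_0=d-1$, so that $\varphi'(y_0)>1/4$. For small $\varepsilon$ the two values differ by at least $\varepsilon^3/2$. Every $u$ then satisfies $\|X'-\one u\|_1\ge n\varepsilon^3/4$ and $\|X'-\one u\|_\infty\ge\varepsilon^3/4$, so $\cn{\res(X')}\ge\sqrt n\,\varepsilon^3/4$. Therefore \eqref{eq:DL} fails whenever $n^{-1/2}\le\gamma<1/256$. The step of the original proof that this example violates is the estimate of $\|\E\|_1$ by the $(1,\infty)$ sizes of the key weights. \qed

\subsection{Higher orders}

Let $N\ge2$. By homogeneity take $V=1$ (the case $V=0$ is trivial), and write $W_m=W_V^{(m)}$. If all $\delta_i$ vanish, the rows of $\A$ coincide and $\res(X')=0$. Otherwise (H2) gives $\gamma^2\ge\max_i\delta_i/\sum_i\delta_i\ge1/n$. It therefore suffices to prove
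\[
\cn{\res(X')}\le\frac{32N^2T}{\sqrt n},\qquad\text{where } T=\frac{K^{N+1}\xi^{2N-2}\rho^3}{\sqrt d}.
\]
As $\Gamma<4$, Theorem~\ref{thm:main} gives the bound $4N^2T$, so we may assume $n>64$. Put $\Lambda=\max_{k,l}|\lambda_k-\lambda_l|$.

\medskip\noindent\textbf{Case 1: $\rho\le\xi/\sqrt n$.} In \eqref{eq:mean}, bound $D(z)$ by Lemma~\ref{lem:tel} and $D(v)$ by Lemma~\ref{lem:fine} below. This gives $\cn{Y}\le12N^2T/\sqrt n$.

\medskip\noindent\textbf{Case 2: $\rho>\xi/\sqrt n$ and $\Lambda>3/2$.} Each row of $Y$ is an average of differences $v_k-v_l$, so Lemma~\ref{lem:fine} gives
\[
\cn{Y}\le\sqrt n\,D(v)\le6N\sqrt n\,\rho^2\xi^{N-2}.
\]
The spectral norm satisfies Schur's inequality $\|M\|_2\le\cn{M}$. Hence $\sqrt n\,\|x\|_2=\|X-R\|_2\le\xi+\rho\le2\xi$, and $\|x\|_2^N\le4\xi^N/n$. Now
\[
\lambda_k=\frac1{\sqrt d}\sum_{m=1}^N\sum_{a=1}^d(r_{k_m}W_K^{(m)})_a\prod_{\substack{0\le j\le N\\ j\ne m}}(xW_K^{(j)})_a ,
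\]
so Cauchy--Schwarz gives $\Lambda\le8NK^{N+1}\rho\,\xi^N/(n\sqrt d)$. Multiplying the bound on $Y$ by $2\Lambda/3>1$ yields $\cn{Y}\le32N^2T/\sqrt n$.

\medskip\noindent\textbf{Case 3: $\Lambda\le3/2$.} Define $p$ and $Y$ with the mean token as the query in place of $x$. In \eqref{eq:entry} this replaces $R$ by $(I-\one\one^\top/n)R$, which at most doubles each of its two norms. Each row of logits has oscillation at most $1.5+1.256<\ln16$, and so does their mean. Thus $p_k$ and $\alpha_k=\max_i\A_{ik}$ are at most $16n^{-N}$. Summing \eqref{eq:tel} against these weights gives, for every $b$,
\[
\sum_{k,l}\alpha_kp_l|v_{kb}-v_{lb}|
\le\frac{16(1+\Gamma)}n\sum_m\|RW_m\|_1\prod_{j\ne m}\|XW_j\|_1
\le\frac{40}n\cdot2N\|R\|_1\|X\|_1^{N-1}\prod_m\|W_m\|_1 .
\]
The left side is the sum that was bounded by $\Gamma D_1(v)$ in \eqref{eq:two}. So $\Gamma$ may be replaced by $40/n$ in the final estimate, and $\cn{Y}\le4N^2\sqrt{40/n}\,T\le32N^2T/\sqrt n$. \qed

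\begin{lemma}\label{lem:fine}
If $N\ge2$, $V=1$ and $\eta=\max(\rho,\xi/\sqrt n)$, then $D(v)\le6N\rho\,\eta\,\xi^{N-2}$.
\end{lemma}
\noindent\textbf{Proof.} Put $f_m=\|RW_m\|_\infty$, $g_m=|RW_m|_{\max}$ and $c_m=|XW_m|_{\max}$. By \eqref{eq:tel},
\[
D(v)^2\le4\sum_{m,m'}f_m\,g_{m'}\prod_{j\ne m}c_j\prod_{j\ne m'}c_j .
\]
It suffices to bound each term by $9\rho^2\eta^2\xi^{2N-4}$. From $\|W_m\|_1\|W_m\|_\infty\le1$ we get
\[
g_m\le\rho,\qquad c_m\le\xi,\qquad f_mg_m\le\rho^2,\qquad g_mc_m\le\|R\|_1\|X\|_\infty .
\]
Two entries in one column of $XW_m$ differ by at most $2g_m$. Comparing with the entry of least modulus gives $c_m\le2g_m+\min(\|XW_m\|_1/n,\|XW_m\|_\infty)$. Hence
\[
c_m\le2\rho+\xi/\sqrt n\le3\eta,\qquad f_mc_m\le2\rho^2+\|R\|_\infty\|X\|_1/n .
\]
A term with $m=m'$ is therefore at most $\rho^2(3\eta)^2\xi^{2N-4}$. A term with $m\ne m'$ is at most $\xi^{2N-4}$ times
\[
(f_mc_m)(g_{m'}c_{m'})\le2\rho^2\cdot3\rho\eta+\rho^2\xi^2/n\le7\rho^2\eta^2,
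\]
which completes the proof. \qed

\end{appendices}
\end{document}
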